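# Balanced Task Replication for Deadline-Constrained Vehicular Cloud Computing: A Short Proof of Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A roadside unit replicates tasks with a common deadline on passing vehicles, and a task is finished when its first replica is returned. Jiang, Zhou, Guo and Niu stated that, under homogeneous memoryless meetings, the mean deadline violation ratio is minimized by the balanced-task-assignment (BETA) policy, which offloads an unfinished task with the fewest replicas. This paper gives a short and self-contained proof. Once the event times are fixed, the system is an urn, and the theorem follows by carrying two inequalities through two elementary operators. The argument shows that BETA minimizes every tail probability of the violation ratio, from every initial state. It covers continuous time with arbitrary arrivals independent of service, sampled time with at most one return per slot, and a closed fleet of vehicles. An example shows that exact optimality can fail if linearized completion probabilities are instead applied independently across tasks.

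**Index Terms.** Vehicular cloud computing, task replication, hard deadline, dynamic programming, stochastic order.

## I. Introduction

In vehicular cloud computing, a roadside unit (RSU) hands tasks to passing vehicles and receives the outputs when those vehicles next meet an RSU. The waiting time is random, so it is useful to give one task to several vehicles. A replica cannot be recalled, however, and the first output makes all other replicas of that task useless. The RSU must therefore decide which task each new vehicle should carry.

In [1, Theorem 1], Jiang, Zhou, Guo and Niu answer this question for a common deadline and homogeneous memoryless meetings: the BETA policy is optimal. Their argument uses a coupling to relate the violation ratio to the total service rate, passes to a second Markov decision process (MDP), and identifies BETA as the myopic policy of that MDP. It ends with an induction on two statements, whose last step has four cases. The result is restated in [2], and we know of no other proof.

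Balanced replication has also been studied in models without this sequence of irrevocable decisions. In [3], an even allocation is shown to minimize the mean response time when servers are reallocated in every slot. In [4], majorization is applied to an allocation made once at the start. For exponential delays, the static comparison goes back to [5]. Our method is event-based dynamic programming [6], in which properties of a value function are checked one event at a time. Symmetry, monotonicity and a preference for the smaller coordinate are the usual properties in shortest-queue routing [6], [7]. Here one return removes a whole queue of replicas, and we handle this with one further inequality.

The contributions of this paper are as follows.

- We prove the optimality theorem of [1] directly from two short lemmas, one for offloading and one for returns. No auxiliary MDP, coupling or cited result is used.
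- Under the same assumptions of a common deadline and homogeneous memoryless meetings, the proof gives optimality in distribution. It treats the three formulations listed in Section II at once.

Section II describes the model, and Section III reduces it to two operators. Section IV states the theorem and discusses its scope. Section V concludes, and the proof is in Appendix A.

Throughout, $e_i$ is the $i$-th unit vector and $x\le y$ is the coordinatewise order. A *minimizer* of a vector is an index of a smallest coordinate. We use the convention $\infty+1=\infty$.

## II. System Model and Problem Formulation

One RSU, called the task-RSU, holds $N$ tasks with a common deadline $D$. Each vehicle that meets it is given one task. The vehicle is then *busy* until it returns the output at its next meeting with one of $B$ RSUs. Computation time is neglected. Offloading a finished task is allowed, and amounts to offloading nothing. The *deadline violation ratio* is

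$$
p_{\mathrm v}=\frac{\text{number of tasks unfinished at time } D}{N}. \tag{1}
$$

Meetings are *homogeneous and memoryless*: each vehicle meets each RSU according to an independent Poisson process of rate $\mu$. We cover the following three formulations of this system.

- **(M1) Independent arrivals.** The return delays are independent and exponential with rate $B\mu$. As in [1, Sec. III], arrivals at the task-RSU are independent of these delays. The arrival process is otherwise arbitrary, with finitely many arrivals before $D$.
- **(M2) Sampled time.** Arrivals are as in (M1), but time runs in slots of length $\delta$. At most one vehicle returns per slot, each busy vehicle doing so with probability $B\mu\delta$. The slots are short enough that these probabilities sum to at most one. A task with $r$ replicas thus finishes with probability $rB\mu\delta$, as in [1, Appendix A].
- **(M3) Closed fleet.** There are $M$ vehicles, where $M$ may be random but is fixed over the horizon. The task-RSU is one of the $B$ RSUs. A vehicle that meets it delivers any output it holds and takes a new task.

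A policy may be randomized and may use the whole observed history.

## III. Event-Based Approach

### A. Reduction to an Urn

Consider a pool of vehicles that changes through three kinds of events.

- *Offloading:* a vehicle joins the pool with a task chosen by the policy.
- *Return:* a vehicle leaves the pool, and its task, if it has one, is finished.
- *Empty entry:* a vehicle joins the pool without a task.

The *schedule* consists of the initial pool size and the times and kinds of the events up to the deadline. All three formulations have the following property.

> **(U)** The schedule is finite and its law does not depend on the policy. Given the whole schedule and the history so far, each returning vehicle is uniformly distributed over the pool.

In (M1) and (M2), take the pool to be the busy vehicles, including those whose task is already finished. With $n$ of them, returns occur at rate $nB\mu$, or with probability $nB\mu\delta$ per slot, whatever tasks they carry. The identity of the returning vehicle is uniform and independent of the time. Hence the schedule can be generated first and the identities afterwards. This remains true if arrivals are blocked whenever $n$ reaches a given fleet size.

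In (M3), take the pool to be the whole fleet. Each meeting involves a uniformly chosen vehicle, independently of the other meetings and of the time and the RSU. A meeting is a return, followed at once by an offloading if it occurs at the task-RSU, and by an empty entry otherwise.

### B. Transition Operators

The state is a vector $x\in\{0,1,2,\dots,\infty\}^N$. If task $i$ is unfinished, $x_i$ is its number of replicas in the pool. If it is finished, $x_i=\infty$. Let $x^i$ denote $x$ with coordinate $i$ set to $\infty$. Let $|x|$ be the sum of the *finite* coordinates of $x$. When the pool has $n$ vehicles, the state lies in

$$
\Omega_n=\{x:|x|\le n\}.
$$

Suppose that $f$ gives the value of the state just after an event. The value of $x\in\Omega_n$ just before an offloading or a return is, respectively,

$$
Af(x)=\max_i f(x+e_i), \tag{2}
$$

$$
Rf(x)=\frac1n\Big[(n-|x|)f(x)+\sum_k x_k f(x^k)\Big]. \tag{3}
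$$

Here and below, sums run over unfinished tasks, and terms with coefficient zero are omitted. Thus (2) uses $f$ on $\Omega_{n+1}$, and (3) uses $f$ only on $\Omega_{n-1}$.

## IV. Optimality of the Balanced-Task-Assignment Policy

**Definition 1** ([1])**.** In state $x$, the BETA policy offloads a task whose index is a minimizer of $x$. Any rule may be used to break ties.

**Theorem 1.** *Assume (U), which holds in each of (M1)–(M3). For every initial state, every policy $\pi$ and every real $z$,*

$$
\Pr\nolimits_{\mathrm{BETA}}\{p_{\mathrm v}>z\}\le \Pr\nolimits_{\pi}\{p_{\mathrm v}>z\}. \tag{4}
$$

*In particular, BETA minimizes $\mathbb E[p_{\mathrm v}]$.*

*Proof:* See Appendix A. ∎

**Remark 1.** The last assertion is [1, Theorem 1]. Its central step is to compare the values of the states $x+e_i$ for different $i$. In Appendix A of the arXiv version of [1], the recursion evaluates the continuation value without the newly assigned replica, so this comparison does not appear there. Below it is inequality (5). To propagate it we use inequality (6), which says that a further replica of task $j$ can enlarge a difference in value by at most the factor $(x_j+1)/x_j$. This is the factor by which it enlarges the completion rate of task $j$.

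**Remark 2.** In [1, Eqs. (9)–(11)], tasks finish independently within a slot. With the exact completion probabilities $1-e^{-x_iB\mu\delta}$, that chain is (M1) with arrivals on a grid, and Theorem 1 applies for every $\delta$. With the linearized probabilities $x_iB\mu\delta$ printed there, it differs from (M2) by terms of order $\delta^2$ per slot. These terms can destroy exact optimality, so the theorem does not extend to that approximation in general.

For example, take two tasks with no replicas, $B\mu\delta=1/K$ for an integer $K\ge3$, and one arrival at the start of each of $K+2$ slots. Modify BETA only by creating the state $(2,0)$ instead of $(1,1)$ in slot 2. If a task finishes in the first two slots, the other also finishes in time, since it would hold $K$ replicas by the last slot. Otherwise both policies reach $(2,1)$ in slot 3, up to symmetry, and from there a violation has positive probability. The mean violation ratios of BETA and the modified policy are therefore in the proportion $(1-1/K)^2:(1-2/K)$, and BETA is worse.

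## V. Conclusions

With a common deadline and homogeneous memoryless meetings, BETA stochastically minimizes the deadline violation ratio in each of (M1)–(M3). The proof uses the meeting assumption only through property (U). It works for each schedule separately, so even advance knowledge of all arrival and return times would not allow a policy to improve on BETA.

## Appendix A: Proof of Theorem 1

We define a class of functions for which BETA attains the maximum in (2), and show that $A$ and $R$ preserve it. Put $\rho(t)=t/(t+1)$ and $\rho(\infty)=1$, so that $\rho$ is increasing.

Call $f:\Omega_n\to\mathbb R$ *regular* if it is symmetric, nondecreasing, and satisfies

$$
f(x+e_i)\ge f(x+e_j)\qquad\text{if } x_i\le x_j, \tag{5}
$$

$$
\rho(x_j)\,[f(y+e_j)-f(x+e_j)]\le f(y)-f(x)\qquad\text{if } x\le y, \tag{6}
$$

whenever all the arguments lie in $\Omega_n$. By (5), every minimizer of $x$ attains the maximum in (2).

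**Lemma 1.** *If $f$ is regular on $\Omega_{n+1}$, then $Af$ is regular on $\Omega_n$.*

*Proof:* Symmetry and monotonicity are immediate from (2).

For (5), let $i\ne j$ and $x_i\le x_j$. Then $x+e_j$ has a minimizer $m\neq j$, and $Af(x+e_j)=f(x+e_j+e_m)$. This is at most $Af(x+e_i)$, directly if $m=i$, and by (5) at $x+e_m$ otherwise.

For (6), let $m$ be a minimizer of $x$ and $l$ a minimizer of $y+e_j$. If $m\ne j$, we can arrange that $x+e_m\le y+e_l$. This is automatic when $x_m<y_m$, and when $x_m=y_m$ we may take $l=m$. Set

$$
(u,v,k)=\begin{cases}(x+e_j,\;y+e_j,\;l),& m=j,\\ (x+e_m,\;y+e_l,\;j),& m\ne j.\end{cases}
$$

In both cases $u\le v$ and $u_k\ge x_j$. The choice of $m$ and $l$ gives $Af(x)=f(u)$ and $Af(y+e_j)=f(v+e_k)$, while (2) gives $Af(y)\ge f(v)$ and $Af(x+e_j)\ge f(u+e_k)$. Hence

$$
\begin{aligned}
\rho(x_j)\,[Af(y+e_j)-Af(x+e_j)]
&\le \rho(u_k)\,[f(v+e_k)-f(u+e_k)]\\
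&\le f(v)-f(u)\;\le\; Af(y)-Af(x). \qquad\blacksquare
\end{aligned}
$$

**Lemma 2.** *If $f$ is regular on $\Omega_{n-1}$, then $Rf$ is regular on $\Omega_n$.*

*Proof:* Let $g=nRf$, which is symmetric. For an unfinished task $i$, subtraction in (3) gives

$$
g(x^i)-g(x)=(n-|x|)\,[f(x^i)-f(x)]+\sum_{k\ne i}x_k\,[f((x^k)^i)-f(x^k)], \tag{7}
$$

$$
\begin{aligned}
g(x+e_i)-g(x)={}&(n-1-|x|)\,[f(x+e_i)-f(x)]\\
&+\sum_{k\ne i}x_k\,[f(x^k+e_i)-f(x^k)]+[f(x^i)-f(x)].
\end{aligned} \tag{8}
$$

Whenever the left side is defined, each term on the right is nonnegative and involves only states in $\Omega_{n-1}$.

*Monotonicity and (6).* Inequality (6) is trivial for $x_j=\infty$, so let $x_j$ be finite. Replace $x$ by $x+e_j$ in (7) or (8). In the term with $k=j$, if present, the bracket is unchanged and the coefficient rises from $x_j$ to $x_j+1$. In every other term the coefficient does not rise, and (6) for $f$ applies to the bracket. So $\rho(x_j)$ times each new term is at most the old term. This proves $g(x)\le g(y)$ and (6) for the single steps $y=x^i$ and $y=x+e_i$.

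Any $y\ge x$ is reached from $x$ by such steps, first finishing tasks and then adding replicas. Along this path $|\cdot|$ first falls and then rises, so the path stays in $\Omega_n$ if its endpoints do. The same holds for its translate by $e_j$. Every state $w$ on the path has $\rho(w_j)\ge\rho(x_j)$, so summing over the steps gives monotonicity and (6).

*Inequality (5).* By symmetry and monotonicity, we may assume that $a=x_i$ and $b=x_j$ satisfy $a<b<\infty$. Compare (8) for $i$ with (8) for $j$. By (5) for $f$, the first term and the terms with $k\notin\{i,j\}$ are at least as large for $i$ as for $j$. Let $\varphi(t)$ be the value of $f$ when $(x_i,x_j)$ is replaced by $(t,\infty)$, or equivalently by $(\infty,t)$. It remains to show that

$$
b\,[\varphi(a+1)-\varphi(a)]+\varphi(b)\;\ge\; a\,[\varphi(b+1)-\varphi(b)]+\varphi(a). \tag{9}
$$

Since $\varphi$ is nondecreasing, $\varphi(b)\ge\varphi(a)$, and (9) holds for $a=0$. For $a\ge1$, inequality (6) shows that $[\varphi(t+1)-\varphi(t)]/t$ is nonincreasing on $a\le t\le b$, and (9) follows. ∎

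To prove the theorem, condition on the schedule, and let $L$ be its number of events. Let $J_L(x)$ be $1$ if the fraction of unfinished tasks in $x$ is at most $z$, and $0$ otherwise. This function is symmetric, nondecreasing and unchanged by adding a replica, so it is regular.

Working backwards, let $J_{s-1}$ be $AJ_s$, $RJ_s$ or the restriction of $J_s$, according as event $s$ is an offloading, a return or an empty entry. By Lemmas 1 and 2, each $J_s$ is regular on $\Omega_n$, where $n$ is the pool size after event $s$.

Let $X_s$ be the state after event $s$. By (U), (2) and (3), every policy satisfies

$$
\mathbb E[J_s(X_s)]\le \mathbb E[J_{s-1}(X_{s-1})],
$$

and by (5) BETA attains equality. Given the schedule, $\Pr\{p_{\mathrm v}\le z\}=\mathbb E[J_L(X_L)]$ is therefore at most $J_0(X_0)$, with equality for BETA. Averaging over the schedule gives (4). Integrating (4) over $0\le z\le1$ gives the statement about the mean. ∎
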